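# Cusps and Corners at the Center of the Spectrum of Sparse Power-Law Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—The eigenvalue density of power-law networks is often described as triangular. We determine the shape of its tip for random graphs with a prescribed degree distribution of minimum degree $k\ge3$ and power-law exponent $\beta>2$. If $\beta<2+1/(k-1)$, the limiting spectral distribution has an atom at zero. Suppose instead that $\beta>2+1/(k-1)$ and that the degree generating function satisfies an explicit inequality, a strict form of the absence of this atom. We prove that there is then a continuous density $\rho$ near zero, that $\rho(0)-\rho(x)\sim c|x|^{k(\beta-2)-1}$ with $c>0$ when $\beta<2+3/k$, and that $\rho'(0)=0$ when $\beta>2+2/k$. Under these conditions, the tip is the corner of a triangle exactly when $\beta=2+2/k$. We verify the inequality for the discrete power laws $\nu_j\propto\Gamma(j+1-\beta)/j!$, $j\ge k$, with $2+1/(k-1)<\beta<k+1$. We also verify it for $k$-cores of Chung-Lu graphs with $2+1/(k-1)<\beta<3$ and a large fixed average degree.

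## 1 INTRODUCTION

The first numerical studies of the adjacency spectra of power-law networks found two departures from the semicircle: heavy tails, and a pointed center resembling a triangle [1], [2]. The tails were soon explained by hubs, since a vertex of degree $j$ produces eigenvalues near $\pm\sqrt j$ [3], [4]. The triangle has remained largely a description of histograms. A histogram cannot tell whether the limiting density has a corner, or which feature of the network would create one.

Preciado and Rahimian [5] asked for which exponent $\beta$ a power-law network has a triangular spectrum. For the Chung-Lu model with diverging degrees, they found that the kurtosis matches that of a triangle at $\beta=2+\sqrt6$, while the sixth moment does not. Finitely many moments cannot detect a corner, however, and in that limit the density is analytic at zero (Section 3.2). We study the question with the average degree fixed, as it is in the simulations.

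### 1.1 Main Contributions

We show that hubs create a singularity at the center of the spectrum. Its exponent, $k(\beta-2)-1$, involves both ends of the degree distribution: the tail exponent $\beta$ and the minimum degree $k\ge3$. We prove this for $2+1/(k-1)<\beta<2+3/k$, under a one-variable inequality on the degree distribution (Assumption A3), and we identify the leading coefficient. In particular, a true corner occurs at $\beta=2+2/k$. The argument does not require large or concentrated degrees. In this range of $\beta$ their variance is infinite.

Section 2 describes the model and earlier work. Section 3 states the main result and outlines its proof. Sections 4 and 5 verify the assumptions for two families of graphs, and Section 6 concludes. The main result is proved in Section 7.

## 2 BACKGROUND & MOTIVATION

### 2.1 Random Graphs with Power-Law Degrees

Random variables are set in boldface, and $\mathrm i$ is the imaginary unit. Let $\mathbf D$ have a degree distribution $(\nu_j)$ with finite mean $d$. Let $\mathbf N$ have the distribution $\hat\nu_j=(j+1)\nu_{j+1}/d$. Their generating functions are $\varphi$ and $\psi=\varphi'/d$.

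Consider the Galton-Watson tree in which the root has $\mathbf D$ children and every other vertex has an independent copy of $\mathbf N$ children. Our results apply to any sequence of finite graphs that converges locally in probability to this tree. One example is the uniform random graph whose degree distribution converges to $\nu$ together with its mean [18].

Define
$$M(x)=\varphi(x)+(1-x)\varphi'(x)+\varphi(1-\psi(x))-1,\qquad 0\le x\le1. \tag{1}$$
We use the following assumptions.

**A1 (Minimum degree):** The smallest $j$ with $\nu_j>0$ is $k\ge3$.

**A2 (Power-law tail):** $\mathbb P\{\mathbf D\ge j\}\sim c_Dj^{1-\beta}$ for some $c_D>0$ and $\beta>2$.

**A3 (Strict absence of an atom at zero):** $M(x)<0$ for $0<x<1$.

Assumption A2 gives
$$\mathbb P\{\mathbf N>t\}\sim\kappa t^{2-\beta},\qquad \kappa=\frac{c_D(\beta-1)}{d(\beta-2)}. \tag{2}$$
Under A1 we have $M(0)=M(1)=0$, so A3 needs to be checked only at interior critical points. Since $M'(x)=\varphi''(x)[1-x-\psi(1-\psi(x))]$, these are the solutions of
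$$y=\psi(x),\qquad 1-x=\psi(1-y). \tag{3}$$
At such a point,
$$M(x)=\varphi(x)+\varphi(1-y)+dy(1-x)-1=\varphi(x)-\mathbb P\{\mathrm{Bin}(\mathbf D,y)\ge2\}. \tag{4}$$

### 2.2 Spectrum of Sparse Random Graphs

Our starting point is the following known result [6], [7]. For $\operatorname{Im}z>0$, let $\mathbf g(z)$ be the root entry of the resolvent $(A-z)^{-1}$ of the Galton-Watson tree with offspring distribution $\hat\nu$.

***Theorem 1 (Limiting Spectral Distribution).*** *The empirical distribution of the adjacency eigenvalues converges weakly in probability to a deterministic measure $\mu$. With $\mathbf g_l$ independent copies of $\mathbf g$, also independent of $\mathbf D$ and $\mathbf N$,*
$$G(z):=\int\frac{\mu(d\lambda)}{\lambda-z}=\mathbb E\frac{-1}{z+\sum_{l\le\mathbf D}\mathbf g_l(z)},\qquad \mathbf g(z)\overset{d}{=}\frac{-1}{z+\sum_{l\le\mathbf N}\mathbf g_l(z)}. \tag{5}$$

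Bordenave, Lelarge and Salez obtained the formula $\mu(\{0\})=\max M$; see [8] and [9]. Thus A3 fails only if there is an atom at zero, or if $M$ touches its maximum value $0$ at an interior point.

The closest earlier result is that of Coste and Salez [9]. Under A3, their Theorem 3 shows that $\mu([-\varepsilon,\varepsilon])$ is not $o(\varepsilon)$. Their Problem 1 asks how the regularity of $\mu$ depends on the degree distribution. A continuous part exists for supercritical trees [12], and Arras and Bordenave [10] proved absolute continuity on an interval for concentrated degrees. Recently, Bordiga, Cipolloni and Salvi [11] obtained an absolutely continuous part with almost everywhere positive density when $\mathbf N$ is unbounded and $1<\mathbb E\mathbf N<\infty$, which here requires $\beta>3$. These results do not determine the shape of the density at a point.

In the physics literature, an approximation to (5) yields triangle-like curves [3]. A singularity at zero of a different origin occurs for exponentially distributed degrees with diverging mean [14].

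## 3 MAIN RESULT

***Theorem 2 (Shape of the Tip).*** *Assume A1 to A3 and $\beta>2+1/(k-1)$. On a neighborhood of zero, $\mu$ has a continuous positive density $\rho$, with the following behavior as $x\to0$.*

*(i) If $\beta<2+3/k$, then*
$$\rho(x)=\rho(0)-(c+o(1))|x|^{\gamma},\qquad \gamma=k(\beta-2)-1,\quad 0<c<\infty. \tag{6}$$

*(ii) If $\beta\ge2+3/k$, then $\rho(x)=\rho(0)+O(|x|^s)$ for every $s<2$.*

*Moreover, $\mathbf g(\mathrm i\eta)/\mathrm i$ converges in law as $\eta\downarrow0$ to a positive random variable $\mathbf y$ with finite mean. With $\mathbf y_l$ independent copies of $\mathbf y$, the value $\rho(0)$ and the constant in (i) are*
$$\rho(0)=\frac1\pi\,\mathbb E\frac1{\mathbf y_1+\dots+\mathbf y_{\mathbf D}},\qquad c=\frac{\nu_k\left[\kappa\,\Gamma(\beta-1)(\mathbb E\mathbf y)^{\beta-2}\right]^k}{2\,\Gamma(1+\gamma)\sin(\pi\gamma/2)}. \tag{7}$$

Under these hypotheses, the one-sided slopes of $\rho$ at zero are infinite for $\beta<2+2/k$, finite and nonzero for $\beta=2+2/k$, and zero for $\beta>2+2/k$. The threshold $2+1/(k-1)$ cannot be lowered.

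***Proposition 1 (Atom at Zero).*** *If A1 and A2 hold and $\beta<2+1/(k-1)$, then $\mu(\{0\})>0$.*

### 3.1 Proof Outline

The exponent has a simple heuristic explanation. A hub of degree $1/\varepsilon$ has a resolvent entry of order $\varepsilon$. A vertex whose $k$ neighbors are all such hubs is therefore nearly cut off from the graph, and its spectral measure is a peak of width $\varepsilon$ at zero. Such vertices have frequency $\varepsilon^{k(\beta-2)}$, so they contribute $\varepsilon^{k(\beta-2)-1}$ to the density. The difficulty is to control the solution of (5) up to the real axis, and to show that its dependence on $z$ contributes less than this.

We first show that A3 prevents the recursion from degenerating at $z=0$ (Lemmas 1 and 2). This step uses a mass-transport symmetry that also appears in [9]. We then replace each complex number by a Cauchy density, a device known from the Anderson model on trees [15]. This turns (5) into a convolution equation, which we linearize in Lemma 3. The linearization is a compact operator resembling the Gauss-Kuzmin operator of continued fractions [16]. A sign argument that relies on branching shows that $1$ is not an eigenvalue (Lemma 4). We can then continue the solution to the real axis (Lemma 5) and show that its variation is of lower order than $|x|^\gamma$ (Lemma 6).

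### 3.2 The Case of Diverging Degrees

For comparison, suppose that the expected degrees diverge and that, divided by their mean, they are distributed as a Pareto variable $\mathbf W$. The rescaled limiting spectrum has Stieltjes transform $-\mathbb E[(z+\mathbf Wu)^{-1}]$, where $u$ is the solution in the upper half-plane of $u+\mathbb E[(z/\mathbf W+u)^{-1}]=0$; see [13].

Since $\mathbf W$ is bounded away from zero, this equation is analytic near its solution $(z,u)=(0,\mathrm i)$, where its $u$-derivative is $2$. The density is therefore analytic at zero for every $\beta>2$, including $2+\sqrt6$. The singularity in Theorem 2 is an effect of sparsity.

## 4 DEGREES GENERATED BY A PURE POWER LAW

Mix Poisson degrees with the pure power-law weight $w^{-\beta}$, and keep the degrees that are at least $k$. For $2<\beta<k+1$, this gives the Waring distribution
$$\nu_j\ \propto\ \int_0^\infty e^{-w}\frac{w^j}{j!}\,w^{-\beta}\,dw=\frac{\Gamma(j+1-\beta)}{j!},\qquad j\ge k. \tag{8}$$

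***Theorem 3 (Phase Diagram).*** *Let $k\ge3$ and let $\nu$ be given by (8). Then A1 to A3 hold whenever $2+1/(k-1)<\beta<k+1$. Consequently, $\mu$ behaves at zero as follows.*

| Exponent | Behavior at zero |
|---|---|
| $2<\beta<2+\frac1{k-1}$ | atom |
| $2+\frac1{k-1}<\beta<2+\frac2k$ | continuous density with a cusp of infinite slope |
| $\beta=2+\frac2k$ | corner: $\rho(x)=\rho(0)-c\lvert x\rvert+o(\lvert x\rvert)$, $c>0$ |
| $2+\frac2k<\beta<k+1$ | continuous density with $\rho'(0)=0$ |

*Proof:* Only A3 needs proof. Put $a=\beta-2$, $r=k-1$ and $m=k-2$, so that $ra>1$. The recurrence $(j+1)\nu_{j+1}=(j-1-a)\nu_j$ gives the first identity below. Differentiating it gives the other two:
$$(1-x)\varphi'+(1+a)\varphi=(1+a)x^r,\qquad d=\frac{(1+a)r}a,\qquad (1-x)\psi'=a(x^m-\psi). \tag{9}$$
Write $t=1-x$, $y=\psi(x)$ and $w=1-y$. At a solution of (3), we get $\varphi(x)=x^r-rty/a$ and $\varphi(w)=w^r-rty/a$. By (4), $M$ agrees there with
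$$H(x)=x^r+w^r-1+rty-\frac ra\,ty. \tag{10}$$
It suffices to show that $H<0$ on $(0,1)$. Since $H(0)=H(1)=0$, we need only consider interior critical points of $H$.

Let $X=x^m-y$ and $Y=w^m-t$. By (9), $y'=aX/t$, so $X>0$. Differentiation gives $H'=r(y/a-Yy')$. Thus $ty=a^2XY$ at a critical point, and $XY>0$ there. Expanding $XY$ shows that
$$H=XY-\frac ra\,ty-\left[(1-x^m)(1-w^m)-mty\right].$$
Since $x^m>y$, we have $1-x^m\ge t(1+(m-1)y)$. Since $(1-y)^{m-1}(1+(m-1)y)\le1$, we also have $1-w^m\ge my/(1+(m-1)y)$. The bracket is therefore nonnegative, and $H\le(1-ra)XY<0$. □

For $k=3$, the two transitions are at $\beta=5/2$ and $\beta=8/3$.

## 5 THE CASE OF CHUNG-LU RANDOM GRAPHS

Give vertex $j\le n$ the weight $w_j=\lambda_0(n/j)^{1/(\beta-1)}$. Join $j$ and $l$ independently with probability $\min(1,w_jw_l/\sum_mw_m)$. The limiting average degree is $\lambda_0(\beta-1)/(\beta-2)$. This graph has isolated vertices and leaves, which produce an atom at zero. We consider its $k$-core, the largest subgraph with minimum degree at least $k$.

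***Theorem 4 (Cores).*** *Let $k\ge3$ and $2+1/(k-1)<\beta<3$. For every sufficiently large fixed $\lambda_0$, the $k$-core converges locally in probability to a tree as in Section 2.1 that satisfies A1 to A3 with the same $k$ and $\beta$. Hence Theorem 2 applies to its spectrum.*

*Proof:* Let $\mathbb P\{\mathbf W>w\}=w^{1-\beta}$ for $w\ge1$, and let $\mathbf W^*$ be its size-biased version. The full graph converges locally to the tree with degree $\mathrm{Poi}(\lambda_0\mathbf W)$ [18]. Let $h(\lambda)=\mathbb P\{\mathrm{Poi}(\lambda\mathbf W^*)\ge k-1\}$, and let $\lambda$ be the largest root of $\lambda=\lambda_0h(\lambda)$. A non-root vertex starts an infinite $(k-1)$-ary subtree with probability $h(\lambda)$. By Poisson thinning, the core component of the root, given that the root is in the core, is the tree of Section 2.1 with
$$\mathbf D\sim\mathrm{Poi}(\lambda\mathbf W)\ \text{conditioned to be at least }k.$$
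The function $\lambda/h(\lambda)$ is eventually strictly increasing. So $\lambda$ is continuous in $\lambda_0$ for large $\lambda_0$, and tends to infinity.

Riordan [17, Section 3] proved that the fraction of vertices in the core converges to the probability that the root lies in the core of the tree, whenever that probability is continuous in $\lambda_0$. It follows that $t$ rounds of deleting vertices of degree below $k$ identify the core up to a limiting fraction of vertices that vanishes as $t\to\infty$. These rounds are local operations, which gives the claimed local limit. It clearly satisfies A1 and A2.

To check A3, let $(x,y)$ solve (3) with $0<x<1$. By the symmetry of (3) and (4) under $x\leftrightarrow1-y$, we may assume $y\le1-x$. For large $\lambda$ we have $y=\psi(x)\le2e^{-\lambda(1-x)}$, and hence $\lambda y\le\log(2\lambda)$. With $\mathbf B\sim\mathrm{Bin}(\mathbf D,y)$, equations (3) and (4) give
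$$M(x)=dxy\left(\frac1R-\frac1T\right),\qquad R=\frac{x\varphi'(x)}{\varphi(x)},\quad T=\mathbb E[\mathbf B\mid\mathbf B\ge2].$$
The number $R$ is the mean of a mixture of laws $\mathrm{Poi}(\lambda xw)$, $w\ge1$, each conditioned to be at least $k$. So $R\ge\max(k,\lambda x)$.

Conditioning on degree at least $k$ can only increase $\mathbb P\{\mathbf B\ge2\}$. Therefore $T\le(1+o(1))T_0(\lambda y)$ as $\lambda\to\infty$, uniformly in $y$, where
$$T_0(s)=\frac{\mathbb E[s\mathbf W(1-e^{-s\mathbf W})]}{\mathbb E[1-e^{-s\mathbf W}-s\mathbf We^{-s\mathbf W}]}.$$
The substitution $u=sw$ shows that $T_0(s)\to1+1/(\beta-2)<k$ as $s\to0$. Also $T_0(s)\le C(1+s)$. If $x\le1/2$, then $\lambda y\le2\lambda e^{-\lambda/2}$, so $T<k\le R$ for large $\lambda$. If $x>1/2$, then $T\le C\log\lambda<R$. In both cases $M(x)<0$. □

The factor $\nu_k$ in (7) is exponentially small in $\lambda_0$, which is consistent with Section 3.2.

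## 6 CONCLUSIONS

For minimum degree $k\ge3$, under A3 and for $\beta>2+1/(k-1)$, the spectrum of a sparse power-law random graph has a triangular tip at exactly one exponent, $\beta=2+2/k$. The leading singular term comes from vertices of minimum degree whose neighbors are all hubs.

These results describe a neighborhood of zero. They do not assert that the whole density is a triangle. We have not treated the critical exponent $\beta=2+1/(k-1)$, the case of equality in A3, or minimum degree below three. The preferential attachment graphs simulated in [1] have a different local limit and are also not covered.

## 7 PROOF OF MAIN RESULTS

### 7.1 The Atom at Zero

*Proof of Proposition 1:* Consider the vertices of degree $k$ whose neighbors all have degree greater than $t$. Their rows in the adjacency matrix are supported on the columns of vertices of degree greater than $t$. The nullity is at least the difference between the sizes of these two sets. By local convergence and the portmanteau theorem,
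$$\mu(\{0\})\ge\nu_k\,\mathbb P\{\mathbf N+1>t\}^k-\mathbb P\{\mathbf D>t\}.$$
The two terms have orders $t^{-k(\beta-2)}$ and $t^{1-\beta}$. The first dominates when $(k-1)(\beta-2)<1$. □

### 7.2 The Recursion at Zero

From now on we assume the hypotheses of Theorem 2. In case (i), set $a=\beta-2$. In case (ii), let $a$ be any number in $(1/(k-1),3/k)$. In both cases write
$$b=(k-1)a,\qquad\gamma=ka-1=a+b-1.$$
Then $a<1<b$ and $a<\gamma<2$. Constants $C$ may depend on $\nu$ and on the exponents we fix. Since $\mathbb P\{\mathbf N>t\}\le Ct^{-a}$, we have $\mathbb E\mathbf N^s<\infty$ for $s<a$, and
$$\mathbb E[\mathbf N^{-s}\min(\mathbf N,t)]\le Ct^{1-a-s}\qquad(t\ge1,\ 0\le s<1-a). \tag{11}$$
Spectral measures of trees are symmetric, so $\mathbf y_\eta=\mathbf g(\mathrm i\eta)/\mathrm i$ lies in $(0,1/\eta]$. By (5),
$$\mathbf y_\eta\overset d=\Big(\eta+\sum_{l\le\mathbf N}\mathbf y_{\eta,l}\Big)^{-1}. \tag{12}$$

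**Lemma 1 (Non-Degeneracy).** Every subsequential limit in law of $\mathbf y_\eta$ on $[0,\infty]$, as $\eta\downarrow0$, is concentrated on $(0,\infty)$.

*Proof:* The limit satisfies (12) with $\eta=0$. So its masses $x$ at $0$ and $y$ at $\infty$ satisfy (3).

For $0<\eta\le1$, put $\boldsymbol\Sigma=\sum_{l\le\mathbf D}\mathbf y_{\eta,l}$ and $\mathbf y'_{\eta,l}=(\eta+\boldsymbol\Sigma-\mathbf y_{\eta,l})^{-1}$. For any $F\ge0$, size-biasing and (12) give
$$\mathbb E\sum_{l\le\mathbf D}\frac{\mathbf y_{\eta,l}}{\eta+\boldsymbol\Sigma}F(\mathbf y_{\eta,l},\mathbf y'_{\eta,l})=d\,\mathbb E\left[\frac{\mathbf y_\eta\mathbf y'_\eta}{1+\mathbf y_\eta\mathbf y_\eta'}F(\mathbf y_\eta,\mathbf y'_\eta)\right],$$
where $\mathbf y'_\eta$ is an independent copy of $\mathbf y_\eta$. The left side is therefore unchanged when the arguments of $F$ are exchanged.

Take $F(u,v)=1\{u>T,\ v<1/T\}$ with $T>1$. If at least two of the $\mathbf y_{\eta,l}$ exceed $T^2$, then every $\mathbf y'_{\eta,l}$ is below $1/T$, and the sum on the left is at least $(1-(\mathbf D+1)/T)_+$. With the arguments exchanged, the sum is at most $1\{\boldsymbol\Sigma\le2/T\}$. The first event is open and the second is closed. Letting $\eta\to0$ along the subsequence, and then $T\to\infty$, we obtain
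$$\mathbb P\{\mathrm{Bin}(\mathbf D,y)\ge2\}\le\varphi(x).$$
By (4), $M(x)\ge0$, so A3 forces $x\in\{0,1\}$. If $x=1$ then $y=1$, which is impossible. Hence $x=y=0$. □

**Lemma 2 (Tail Bounds).** Uniformly in $0<\eta\le1$ and $t\ge2$, we have $\mathbb P\{\mathbf y_\eta<1/t\}\le Ct^{-a}$ and $\mathbb P\{\mathbf y_\eta>t\}\le Ct^{-b}$.

*Proof:* Let $h(t)=\mathbb E\min(\mathbf y_\eta/t,1)$. By (12), Markov's inequality and (11),
$$\mathbb P\{\mathbf y_\eta<1/t\}\le\mathbb P\Big\{\sum_{l\le\mathbf N}\min(\mathbf y_{\eta,l}/t,1)>\tfrac12\Big\}\le\mathbb E\min(1,2\mathbf Nh(t))\le Ch(t)^a.$$
If the right side of (12) exceeds $t$, its first $k-1$ summands are all below $1/t$. Hence $\mathbb P\{\mathbf y_\eta>t\}\le Ch(t)^b$, and this probability is the derivative of $th(t)$ almost everywhere.

Choose $\varepsilon>0$ with $(1-\varepsilon)b>1$. By Lemma 1, $h(t)\to0$ uniformly in $\eta$ as $t\to\infty$. So $(th)'\le\varepsilon h$ beyond some fixed $t_0$, and integration gives $h(t)\le Ct^{\varepsilon-1}$. Thus $\mathbb P\{\mathbf y_\eta>t\}\le Ct^{-(1-\varepsilon)b}$, and $\mathbb E\mathbf y_\eta\le C$. It follows that $h(t)\le C/t$, which proves both bounds. □

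Fix a subsequential limit $\mathbf y$. Write $\mathbf S_j=\mathbf y_1+\dots+\mathbf y_j$ and $\mathbf S=\mathbf S_{\mathbf N}$, so that $\mathbf y\overset d=1/\mathbf S$. Let $f(t)=\mathbb Ee^{-t\mathbf y}$. This function is decreasing, has $f'(0)<0$, and is $O(t^{-a})$ by Lemma 2. Hence $f(t)\le(1+c_1t)^{-a}$ for a small $c_1>0$. For $0<s<ja$, it follows that
$$\mathbb E\mathbf S_j^{-s}=\frac1{\Gamma(s)}\int_0^\infty t^{s-1}f(t)^j\,dt\le c_1^{-s}\frac{\Gamma(ja-s)}{\Gamma(ja)}\le C_sj^{-s}. \tag{13}$$
In particular, $\mathbb E\mathbf S^{-s}<\infty$ for $0\le s<b$.

### 7.3 A Recursion for Densities

For $0\le s\le1$, let $[v]_s$ be the norm of $L^{1/(1-s)}(\mathbb R)$. Thus $[\cdot]_0$ is the $L^1$ norm and $[\cdot]_1$ is the supremum norm. The map $s\mapsto[v]_s$ is log-convex, and Young's inequality reads $[u*v]_{s+t}\le[u]_s[v]_t$ for $s+t\le1$. For $0<s<1$, put
$$\|v\|_s=\int(1+|y|^s)|v(y)|\,dy,\qquad\|v\|_s^*=[v]_0+\sup_x\int|y-x|^{-s}|v(y)|\,dy.$$
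Let $Jv(x)=x^{-2}v(-1/x)$ be the image of $v$ under $y\mapsto-1/y$. Then
$$\|Jv\|_s\le\|v\|_s^*,\qquad\|v*u\|_s^*\le\|v\|_s^*[u]_0,\qquad\|v\|^*_s\le C([v]_0+[v]_t)\quad(s<t\le1). \tag{14}$$

For $\operatorname{Im}w>0$, let $P_w(x)=\pi^{-1}\operatorname{Im}\frac1{x-w}$ be the Cauchy density. For real $w$, let $P_w$ be the unit mass at $w$. We have $P_w*P_{w'}=P_{w+w'}$ and $JP_w=P_{-1/w}$. If $t>0$, $\operatorname{Im}w\ge0$ and $0\le s<1$, then $v=P_{w+\mathrm it}-P_{\mathrm it}$ satisfies
$$t^s\sup_x\int|y-x|^{-s}|v(y)|\,dy+t[v]_1\le C\min(1,|w|/t). \tag{15}$$
Indeed, scaling reduces this to $t=1$, where $[v]_0$ and $[v]_1$ are both $O(\min(1,|w|))$. For real $w$, the second difference $P_{w+\mathrm it}+P_{-w+\mathrm it}-2P_{\mathrm it}$ satisfies (15) with $(|w|/t)^2$ in place of $|w|/t$.

For a density $p$, write $\psi(p)=\sum\hat\nu_jp^{*j}$ and $\varphi(p)=\sum\nu_jp^{*j}$. Define
$$p_z=\mathbb EP_{\mathbf g(z)},\qquad q_z=P_z*\psi(p_z),\qquad\mathcal T_zp=J(P_z*\psi(p)).$$
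Then (5) gives
$$p_z=\mathcal T_zp_z=Jq_z,\qquad\pi^{-1}\operatorname{Im}G(z)=(P_z*\varphi(p_z))(0). \tag{16}$$
At $z=0$, set $p_0=\mathbb EP_{\mathrm i\mathbf y}$ and $q_0=\psi(p_0)=\mathbb EP_{\mathrm i\mathbf S}$. Then $p_0=\mathcal T_0p_0$, and $q_0$ is even, positive, bounded and continuous.

We now fix five exponents. First choose $\theta$ and $\sigma$ with
$$\max(a,\gamma/2)<\theta<\min(1,\gamma),\qquad1-a\theta/\gamma<\sigma<\min(1,b-\theta). \tag{17}$$
This is possible because $b-\theta-(1-a\theta/\gamma)=(\gamma-\theta)(1-a/\gamma)>0$. Note that $1-a<\sigma<(k-2)a$. Next choose $\tau\in(0,1)$ slightly larger than $\gamma/\theta-1$, so that
$$\theta(1+\tau)>\gamma,\qquad(1+\tau)(1-\sigma)<a,\qquad\theta\tau<b-1. \tag{18}$$
Since $\theta>a$, the last inequality implies $(k-1-\tau)a>1$. We can therefore choose $\alpha<a$ close to $a$, and $0<\delta<\min(\theta\tau,1-a)$, with
$$(k-1-\tau)\alpha>1,\qquad(k-2)\alpha>\sigma+\delta. \tag{19}$$

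Let $\mathcal X$ be the Banach space of real functions $u$ with $\|u\|_\sigma<\infty$ and $\int u=0$. Put $c_0=\frac12\min_{[-1,1]}q_0$. Let $\mathcal P$ be the set of probability densities $p$ with
$$\|p\|_\sigma<\infty,\qquad[p]_\alpha\le[p_0]_\alpha+1,\qquad p(x)\ge c_0x^{-2}\ \text{ for }|x|\ge1.$$
Here $[p_0]_\alpha\le\mathbb E\mathbf y^{-\alpha}<\infty$ by Lemma 2. The set $\mathcal P$ contains $p_0$, is convex, and is closed in $\|\cdot\|_\sigma$.

For $p\in\mathcal P$ and $u\in\mathcal X$, define
$$\psi'(p)*u=\sum_jj\hat\nu_j\,p^{*(j-1)}*u,\qquad Lu=J(\psi'(p_0)*u).$$
Although $\sum j\hat\nu_j$ may be infinite, the next proof shows that this series converges, because $\int u=0$.

**Lemma 3 (Linearization).** For $p\in\mathcal P$ and $j\ge k-1$, we have $[p^{*j}]_1\le C/j$. Suppose also that $\varepsilon=\|p-p_0\|_\sigma\le1$, $|z|\le1$, $\operatorname{Im}z\ge0$ and $u\in\mathcal X$. Put $\mathcal E=P_z*\psi'(p)*u-\psi'(p_0)*u$. Then
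$$\|\mathcal E\|^*_\sigma\le C(\varepsilon^\delta+|z|^\delta)\|u\|_\sigma, \tag{20}$$
$$\|\mathcal E\|^*_{1-a}\le C(\varepsilon^\tau+|z|^{\theta\tau})\|u\|_\sigma, \tag{21}$$
$$[P_z*\psi(p)-q_0]_1\le C(\varepsilon^\tau+|z|^{\theta\tau}). \tag{22}$$

*Proof:* The lower bound defining $\mathcal P$ gives $(p*p)(y)\ge c_0^2/(4(|y|+2)^2)\ge c_2P_{\mathrm i}(y)$ for some $c_2\in(0,1)$. So $p^{*m}$ is a mixture of convolutions of $P_{\mathrm i\mathbf B}$ with probability measures, where $\mathbf B\sim\mathrm{Bin}(\lfloor m/2\rfloor,c_2)$. We have $\mathbb E(1+\mathbf B)^{-1}\le C/(1+m)$. Also $[p^{*(k-1)}]_1\le C$ by Young's inequality and (19). Together these give $[p^{*j}]_1\le C/j$.

Since $\int u=0$, (15) gives $[P_{\mathrm it}*u]_0\le Ct^{-\sigma}\|u\|_\sigma$. Hence
$$[p^{*m}*u]_0\le C(1+m)^{-\sigma}\|u\|_\sigma.$$
Write $p^{*m}-p_0^{*m}=m\int_0^1(p_0+t(p-p_0))^{*(m-1)}*(p-p_0)\,dt$. Apply the last bound to $p-p_0$. When $u$ is also present, share the $m-1$ factors evenly between $p-p_0$ and $u$. Comparing with the triangle inequality and using $\min(1,x)\le x^\tau$, we get
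$$[p^{*m}-p_0^{*m}]_0\le C(m^{1-\sigma}\varepsilon)^\tau,\qquad[(p^{*m}-p_0^{*m})*u]_0\le C(1+m)^{-\sigma}(m^{1-\sigma}\varepsilon)^\tau\|u\|_\sigma.$$

For $l\in\{k-2,k-1\}$, put $Q=P_z*p^{*l}$ and $Q_0=p_0^{*l}$. Then
$$P_z*p^{*(l+m)}-p_0^{*(l+m)}=(Q-Q_0)*p^{*m}+Q_0*(p^{*m}-p_0^{*m}). \tag{23}$$
For $0<t<1$, interpolation gives $[p-p_0]_s\le C\varepsilon^t$ when $s\le(1-t)\alpha$. By telescoping and Young's inequality,
$$[p^{*l}-Q_0]_s\le C\varepsilon^t\qquad\text{for }0\le s\le\min(1,(l-t)\alpha). \tag{24}$$

Take $l=k-2$ and $s\in\{\sigma,1-a\}$. Then $\|Q_0\|_s^*<\infty$ by (14) and (19), and $\mathbb E\mathbf N^{(1-\sigma)(1+\tau)}<\infty$ by (18). Convolving (23) with $u$ and summing with weights $j\hat\nu_j$, where $j-1=l+m$, gives
$$\|\mathcal E\|_s^*\le C\left(\|p^{*l}-Q_0\|_s^*+\|P_z*Q_0-Q_0\|_s^*+\varepsilon^\tau\right)\|u\|_\sigma.$$
By (14) and (24), the first term is $O(\varepsilon^t)$ if $s<(k-2-t)\alpha$. By (19), this allows $(s,t)=(\sigma,\delta)$ and $(1-a,\tau)$. Since $Q_0=\mathbb EP_{\mathrm i\mathbf S_l}$, (13) and (15) show that the second term is $O(|z|^t)$ if $t\le1$ and $s+t<(k-2)a$. This allows $(s,t)=(\sigma,\delta)$ and $(1-a,\theta\tau)$. We obtain (20) and (21).

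For (22), take $l=k-1$ and sum (23) with weights $\hat\nu_j$, where $j=l+m$. By (24) and (19), $[p^{*l}-Q_0]_1\le C\varepsilon^\tau$. By (15), $[P_z*Q_0-Q_0]_1\le C|z|^{\theta\tau}\,\mathbb E\mathbf S_{k-1}^{-1-\theta\tau}$, and this expectation is finite because $1+\theta\tau<b$. □

For $p,p'\in\mathcal P$ and $p^{(t)}=p'+t(p-p')$, termwise integration gives
$$\mathcal T_zp-\mathcal T_zp'=\int_0^1J\big(P_z*\psi'(p^{(t)})*(p-p')\big)\,dt,\qquad\varphi(p)-\varphi(p')=d\int_0^1\psi(p^{(t)})*(p-p')\,dt. \tag{25}$$

### 7.4 Invertibility of the Linearization

We have $Lu=\int u(x)K_x\,dx$, where
$$K_x=J\sum_jj\hat\nu_j\,\mathbb E\big[P_{x+\mathrm i\mathbf S_{j-1}}-P_{\mathrm i\mathbf S_{j-1}}\big].$$
For $s\in\{0,\delta,\sigma\}$, the bounds (15) and (13) give
$$\int|y|^s|K_x(y)|\,dy\le C\sum_jj\hat\nu_j\,\mathbb E\Big[\mathbf S_{j-1}^{-s}\min\Big(1,\frac{|x|}{\mathbf S_{j-1}}\Big)\Big]\le C\min(1,|x|^\delta)+C\,\mathbb E[\mathbf N^{-s}\min(\mathbf N,|x|)]. \tag{26}$$
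The first term on the right covers the finitely many $j$ with $(j-1)a\le2$, using $s+\delta<(k-2)a$.

We identify the dual of $\mathcal X$ with the functions $\chi$ satisfying $|\chi(x)|\le C(1+|x|^\sigma)$, modulo constants, and write $\langle\chi,u\rangle=\int\chi u$.

**Lemma 4 (Invertibility).** The operator $I-L$ has a bounded inverse on $\mathcal X$.

*Proof:* By (26) and (11), $\|K_x\|_\sigma\le C(1+|x|^{1-a})$. The map $x\mapsto K_x/(1+|x|^\sigma)$ into $\mathcal X$ is continuous by dominated convergence, and it vanishes at infinity because $\sigma>1-a$. Its range is thus relatively compact. The operator $L$ maps the unit ball into the closed absolutely convex hull of this range, so $L$ is compact.

By the Fredholm alternative, it suffices to show that $\chi$ is constant whenever $\langle\chi,u\rangle=\langle\chi,Lu\rangle$ for all $u\in\mathcal X$. Let
$$e_w(x)=\partial_wP_w(x)=\frac1{2\pi\mathrm i\,(x-w)^2}.$$
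Its real and imaginary parts belong to $\mathcal X$. We have $P_{\mathrm is}*e_w=e_{w+\mathrm is}$ and $Je_w=w^{-2}e_{-1/w}$. Let $\phi(t)$ be the real or the imaginary part of $\langle\chi,e_{\mathrm it}\rangle$, for $t>0$. Then $t|\phi(t)|\le C(1+t^\sigma)$, and
$$\phi(t)=-\sum_jj\hat\nu_j\,\mathbb E\left[\frac1{(t+\mathbf S_{j-1})^2}\,\phi\Big(\frac1{t+\mathbf S_{j-1}}\Big)\right].$$
Multiply by $t\operatorname{sgn}\phi(t)$ and average over $t=\mathbf y$. Using $\mathbf y\overset d=1/\mathbf S$ on the left and exchangeability on the right, we get
$$\mathbb E\frac{|\phi(1/\mathbf S)|}{\mathbf S}=-\mathbb E\left[\frac{\phi(1/\mathbf S)}{\mathbf S}\sum_{l\le\mathbf N}\frac{\mathbf y_l}{\mathbf S}\operatorname{sgn}\phi(\mathbf y_l)\right].$$
Both sides converge absolutely, and the weights $\mathbf y_l/\mathbf S$ are positive with sum one. So, almost surely, if $\phi(1/\mathbf S)\ne0$ then every $\phi(\mathbf y_l)$ with $l\le\mathbf N$ has the opposite sign.

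Since $\mathbf N\ge2$, the probabilities $r_\pm=\mathbb P\{\pm\phi(\mathbf y)>0\}$ satisfy $r_+\le r_-^2$ and $r_-\le r_+^2$. Together with $r_++r_-\le1$, this forces $r_\pm=0$. Thus $\phi$ vanishes on the support of $\mathbf y$ in $(0,\infty)$.

Because $\mathbf N$ is unbounded, this support contains a sequence $t_m\downarrow0$. It therefore contains the points $1/((k-2)t_1+t_m)$, which accumulate inside $(0,\infty)$. The holomorphic function $w\mapsto\langle\chi,e_w\rangle$ must vanish identically. Hence the real harmonic function $\langle\chi,P_w\rangle$ is constant, and so is $\chi$. □

### 7.5 Continuation to the Real Axis

Let $v_z=\mathcal T_zp_0-p_0=J\,\mathbb E[P_{z+\mathrm i\mathbf S}-P_{\mathrm i\mathbf S}]$. Since $\sigma+\theta<b$, (13) and (15) give $\|v_z\|_\sigma\le C|z|^\theta$.

**Lemma 5 (Continuation).** For some $r>0$, the map $z\mapsto p_z$ extends continuously in $\|\cdot\|_\sigma$ to $\{|z|<r,\ \operatorname{Im}z\ge0\}$. On this set, $p_z\in\mathcal P$, $p_z=\mathcal T_zp_z$ and $\|p_z-p_0\|_\sigma\le C|z|^\theta$.

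*Proof:* We choose $\varepsilon_0\in(0,1)$ small, and then $r\in(0,1)$ small. The constants $C$ below depend on neither. Let $U=\{|z|<r,\ \operatorname{Im}z>0\}$, and let $Z$ be the set of $z\in U$ for which
$$[q_z-q_0]_1\le c_0,\qquad[p_z-p_0]_\alpha\le1,\qquad\|p_z-p_0\|_\sigma\le\varepsilon_0. \tag{27}$$

*Step 1: $Z$ is nonempty and the three quantities in (27) are continuous on $U$.* We have $q_z=\mathbb EP_{-1/\mathbf g(z)}$. The map $w\mapsto P_w$ is continuous on the upper half-plane in all three norms, with $\|P_w\|_\sigma\le C(1+|w|^\sigma)$ and $[P_w]_s\le(\operatorname{Im}w)^{-s}$. By Lemma 2, $\mathbf y_\eta+\mathbf y_\eta^{-\alpha}$ is uniformly integrable. So the three quantities tend to zero along the sequence $z=\mathrm i\eta$ that defines $\mathbf y$, and $Z\neq\emptyset$.

The first and third quantities are continuous by dominated convergence, since $|\mathbf g(z)|\le1/\operatorname{Im}z$ and $\operatorname{Im}(-1/\mathbf g(z))\ge\operatorname{Im}z$. For the second, (5) gives $1/\operatorname{Im}\mathbf g(z)\le C_z\mathbf N^2/(1+\mathbf B)$, where $\mathbf B$ counts the $l\le\mathbf N$ for which $\operatorname{Im}\mathbf g_l(z)$ is at least its median. Hence $\mathbb E(\operatorname{Im}\mathbf g(z))^{-\alpha}\le C_z\mathbb E\mathbf N^\alpha<\infty$. Harnack's inequality then provides an integrable bound near each $z$.

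*Step 2: on $Z$, all three inequalities are strict.* Let $z\in Z$ and $p=p_z$. Since $x^2p(x)=q_z(-1/x)$, we have $p\in\mathcal P$ and $x^2p(x)\le C$. By (22), the first inequality in (27) is strict when $\varepsilon_0$ and $r$ are small.

For the second, fix $\alpha'>\alpha$ and $s\in(0,1/2)$ with $(1+2s)\alpha'<a$. For $1<m\le2$ we have $\int|xp|^m\le C\int|x|^{2-m}p\le C$. Thus $[xp]_s$ and $[xp]_{1/2}$ are bounded. We use the identity
$$y^2p^{*j}(y)=j\,\big((x^2p)*p^{*(j-1)}\big)(y)+j(j-1)\,\big((xp)*(xp)*p^{*(j-2)}\big)(y).$$
The first term is at most $Cj$. For $j\ge k+1$, the second is at most $j^2[xp]_s^2[p^{*(j-2)}]_{1-2s}\le Cj^{1+2s}$, by Lemma 3 and interpolation. For $j\le k$, it is at most $k^2[xp]_{1/2}^2$.

Since $y^2\le2(y-x)^2+2x^2$ and $x^2P_z(x)\le1+2P_z(x)$, it follows that for $j\ge k-1$,
$$[J(P_z*p^{*j})]_1=\sup_yy^2(P_z*p^{*j})(y)\le Cj^{1+2s}.$$
Interpolating with the total mass one and summing over $j$ gives $[p]_{\alpha'}\le C\,\mathbb E\mathbf N^{(1+2s)\alpha'}\le C$. Also $[p_0]_{\alpha'}<\infty$. Hence $[p-p_0]_\alpha\le C\varepsilon_0^{1-\alpha/\alpha'}<1$ for small $\varepsilon_0$.

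For the third, let $\mathcal B=\{p\in\mathcal P:\|p-p_0\|_\sigma\le\varepsilon_0\}$ and $\omega=\frac14\min(1,\|(I-L)^{-1}\|^{-1})$. By (20) and (25), for small $\varepsilon_0$ and $r$,
$$\|\mathcal T_zp-\mathcal T_zp'-L(p-p')\|_\sigma\le\omega\|p-p'\|_\sigma\qquad(p,p'\in\mathcal B,\ z\in\overline U). \tag{28}$$
Apply this to $p_z$ and $p_0$, and invert $I-L$. We get $\|p_z-p_0\|_\sigma\le C\|v_z\|_\sigma\le C|z|^\theta$, which is below $\varepsilon_0$ for small $r$.

Thus $Z$ is nonempty, open and closed in $U$, and so $Z=U$.

*Step 3: boundary values.* We first show that $\{p_z:z\in U\}$ is totally bounded in $\|\cdot\|_\sigma$. Let $\Delta$ be the infimum of the numbers $\Delta'$ for which this set has a finite cover by sets of diameter at most $\Delta'$. Take $\Delta'>\Delta$ and $\varepsilon>0$. Since $L$ is compact, we can split the set into finitely many pieces of diameter at most $\Delta'$, on each of which $\|L(p-p')\|_\sigma\le\varepsilon$.

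Pick one $p'$ in each piece. By (28), every $p_z=\mathcal T_zp_z$ lies within $\varepsilon+\Delta'/4$ of one of the points $\mathcal T_zp'$. Each map $z\mapsto\mathcal T_zp'$ is continuous on $\overline U$, by (14) and because $\psi(p')\in L^1\cap L^\infty$. These points therefore lie in a compact set. Hence $\Delta\le2\varepsilon+\Delta'/2$, and so $\Delta=0$.

By (28), any limit point of $p_z$ as $z$ tends to a real $x$ is a fixed point of $\mathcal T_x$ in $\mathcal B$. By (28) and Lemma 4, there is at most one such fixed point. This defines the continuous extension. □

The Fourier transform of $p_{\mathrm i\eta}$ is $\mathbb Ee^{-|t|\mathbf y_\eta}$. So Lemma 5 shows that $\mathbf y_\eta\to\mathbf y$ in law without passing to a subsequence.

By (25) and Lemma 3, $p\mapsto\varphi(p)$ is Lipschitz from $\mathcal P$, with the $L^1$ norm, to the bounded uniformly continuous functions. By (16), $\operatorname{Im}G$ extends continuously to $(-r,r)$. Stieltjes inversion shows that $\mu$ has there the continuous density
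$$\rho(x)=(P_x*\varphi(p_x))(0). \tag{29}$$

### 7.6 Expansion of the Density

**Lemma 6 (Negligible Variation of the Recursion).** For some $\gamma'>\gamma$, we have $\rho(x)=\varphi(p_0)(x)+O(|x|^{\gamma'})$ as $x\to0$.

*Proof:* Fix $\gamma'$ with $\gamma<\gamma'<\min(\theta(1+\tau),\gamma+\delta)$, and note that $\gamma'<2$. Let $u=p_x-p_0$, so that $\|u\|_\sigma\le C|x|^\theta$. Both $\varphi(p_0)$ and $q_0$ are even. By (29), (25) and (22),
$$\rho(x)=\varphi(p_0)(x)+d\,\langle q_0,u\rangle+O(|x|^{\gamma'}).$$
By (25) and (21),
$$(I-L)u=v_x+\mathcal R,\qquad\|\mathcal R\|_{1-a}\le C|x|^{\gamma'}.$$

By Lemma 4, there is a unique $\chi$ in the dual of $\mathcal X$ with $\langle\chi,(I-L)v\rangle=\langle q_0,v\rangle$ for all $v\in\mathcal X$. We may represent it as
$$\chi(t)=q_0(t)-q_0(0)+\langle\chi,K_t\rangle.$$
It is even, because $L$ commutes with reflection. For $|t|\le1$, (26) and (22) with $p=p_0$ give $|\chi(t)|\le C|t|^\delta$. Thus $|\chi(t)|\le C(|t|^\delta+|t|^\sigma)$ for all $t$. Insert this bound in $\langle\chi,K_t\rangle$, and use (26) with $s=\delta$ and $s=\sigma$, together with (11). We obtain the improved bound
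$$|\chi(t)|\le C(1+|t|^{1-a-\delta}).$$
In particular, $\langle\chi,\mathcal R\rangle=O(|x|^{\gamma'})$.

Since $\chi$ is even, $\langle\chi,v_x\rangle=\frac12\langle\chi,v_x+v_{-x}\rangle$. The second-difference form of (15) gives
$$|\langle\chi,v_x\rangle|\le C\,\mathbb E\left[(1+\mathbf S^{-(1-a-\delta)})\min(1,x^2/\mathbf S^2)\right]\le C|x|^{\gamma'},$$
because $\gamma'+1-a-\delta<b$. Finally, $\langle q_0,u\rangle=\langle\chi,v_x\rangle+\langle\chi,\mathcal R\rangle$. □

*Proof of Theorem 2:* We have $\varphi(p_0)=\mathbb EP_{\mathrm i\mathbf S_{\mathbf D}}$. This gives the formula for $\rho(0)$ in (7), and shows that $\rho$ is positive near zero. By Fourier inversion and Lemma 6,
$$\rho(0)-\rho(x)=\frac1\pi\int_0^\infty(1-\cos xt)\,\varphi(f(t))\,dt+O(|x|^{\gamma'}). \tag{30}$$
Since $\varphi(f(t))\le f(t)^k\le Ct^{-1-\gamma}$, the integral is $O(|x|^\gamma)$. In case (ii), $\gamma$ can be chosen arbitrarily close to $2$, which proves that case.

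In case (i), $a=\beta-2<1$. By (2), as $t\downarrow0$,
$$1-\mathbb Ee^{-t\mathbf S}=1-\psi(f(t))\sim\kappa\,\Gamma(1-a)(t\,\mathbb E\mathbf y)^a.$$
Karamata's Tauberian theorem gives $\mathbb P\{\mathbf y<1/t\}=\mathbb P\{\mathbf S>t\}\sim\kappa(\mathbb E\mathbf y)^at^{-a}$ as $t\to\infty$. Hence $f(t)\sim\kappa\,\Gamma(1+a)(\mathbb E\mathbf y)^at^{-a}$, and
$$\varphi(f(t))\sim\nu_k\left[\kappa\,\Gamma(1+a)(\mathbb E\mathbf y)^a\right]^kt^{-1-\gamma}.$$
Substitute $s=|x|t$ in (30) and apply dominated convergence. Since
$$\int_0^\infty\frac{1-\cos s}{s^{1+\gamma}}\,ds=\frac{\pi}{2\,\Gamma(1+\gamma)\sin(\pi\gamma/2)}\qquad(0<\gamma<2),$$
we obtain (6) with the constant in (7). □
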